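\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\J}{\mathcal{J}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Convergence of IRLS for Smoothed Low Rank and Sparse Matrix Recovery by One Tangent Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work gives a short, self-contained proof of the convergence theorem of Lu, Lin and Yan for Iteratively Reweighted Least Squares (IRLS) on the smoothed Schatten-$p$ and $\ell_{2,q}$ Low-Rank Representation (LRR) problem. For all $0<p,q<2$, the objective does not increase, the iterates are bounded, the steps tend to zero, and each limit point is stationary, and globally optimal if $p,q\geq1$. Existing arguments combine a majorization inequality with three further facts: the derivative formula for trace functions, the continuity of matrix powers, and the triangle inequality for Schatten norms. We need none of the three. Klein's tangent inequality, which follows from a single identity, is applied once to Gram matrices and once to symmetric dilations. The resulting two-sided estimate gives the whole theorem. It also gives a linear rate in the convex case.
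\end{abstract}

\section{Introduction}
\IEEEPARstart{M}{any} models in vision and learning ask for a matrix of low rank whose residual is sparse. Their objectives are sums of non-smooth penalties of affine expressions. A representative example is Low-Rank Representation (LRR) \cite{LRR}, in the form
\begin{equation}\label{eq:lrr}
\min_{Z\in\mathbb{R}^{n\times n}}\ \|Z\|_{S_p}^p+\lambda\|XZ-X\|_{2,q}^q.
\end{equation}
Here $X\in\mathbb{R}^{m\times n}$ is arbitrary, $\lambda>0$ and $0<p,q<2$. The first term sums the $p$-th powers of the singular values of $Z$. The second sums the $q$-th powers of the Euclidean lengths of the columns of $XZ-X$.

Lu, Lin and Yan \cite{LLY} smooth both terms and minimize the result by Iteratively Reweighted Least Squares (IRLS). Their main result \cite[Theorems 2 and 3]{LLY} is that this is a descent method whose limit points are stationary, and globally optimal when $p,q\geq1$. Our aim is to prove this result in full, using nothing deeper than the diagonalization of a symmetric matrix.

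\subsection{Related Works}
IRLS was analyzed for sparse vectors in \cite{DDFG} and for low rank matrices in \cite{FRW,MF,LXY}. The proof in \cite{LLY} derives the concavity of $\Tr A^{p/2}$ from a rearrangement inequality for the trace of a product, which it quotes from \cite{LXY}. Nie et al.\ \cite{Nie} use the same rearrangement inequality for general sums of penalties. K\"ummerle and Maly \cite{KM} treat a joint low rank and sparse model with other weights. K\"ummerle, Masak and St\"oger \cite{KMS} prove tighter majorizations and linear rates for constrained nuclear norm minimization. Their Appendix B.3 reviews the known majorization proofs for one-sided weights, the kind used here.

The shortest earlier route that we know views IRLS as a Majorization-Minimization (MM) method and follows \cite[Theorem 1]{RHL}. That theorem asks for a majorant that matches the derivative of the objective and depends continuously on the current point. One must therefore still differentiate a trace function and know that matrix powers are continuous. Global optimality needs the convexity of the Schatten norm as well, which is usually derived from the inequalities of Ky Fan or von Neumann \cite{Bhatia,Lewis}.

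Our tools are classical. Lemma \ref{lem:klein} and its proof are Klein's inequality \cite{Klein,Carlen}. The symmetric dilation is the device of Jordan and Wielandt for turning singular values into eigenvalues; see \cite{Bhatia}. Descent by a quadratic majorant is the standard argument for Weiszfeld-type methods \cite{VE,CM}. The upper bound in Lemma \ref{lem:two} is the known IRLS majorization, and the lower bound is a known type of convexity statement for singular value functions \cite{Lewis}. What we add is the observation that the inequality behind the upper bound also gives the lower bound, and that the lower bound replaces all the other matrix analysis in the convergence proof.

\subsection{Contributions}
\begin{itemize}
\item We prove Theorems 2 and 3 of \cite{LLY}, with no added hypothesis, from one two-sided estimate. Stationarity and global optimality come from the same passage to the limit. No cited result is used without proof.
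\item We show that the proof covers the extensions indicated in \cite{LLY}: a decreasing smoothing parameter, more terms, and other concave penalties.
\item For $p,q\geq1$ we obtain two further results: a linear rate for fixed smoothing, and convergence to the optimal value of (\ref{eq:lrr}) when the smoothing vanishes slowly.
\end{itemize}

\section{Smoothed Low Rank Representation}
We write $\ip{A}{B}=\Tr(A^TB)$, $\|\cdot\|_F$ for the associated norm, and $\|\cdot\|_2$ for the spectral norm. The $i$-th column of $A$ is $(A)_i$. Functions of a symmetric matrix are defined through its eigenvalues. For $\mu>0$, the smoothed problem is to minimize
\begin{equation}\label{eq:J}
\begin{split}
\J(Z,\mu)={}&\Tr(Z^TZ+\mu^2I)^{\frac p2}\\
&+\lambda\sum_{i=1}^n\left(\|(XZ-X)_i\|_2^2+\mu^2\right)^{\frac q2}
\end{split}
\end{equation}
over $Z$. This function is positive and increases with $\mu$, and $\J(Z,0)$ is the objective of (\ref{eq:lrr}).

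All $n+1$ terms of (\ref{eq:J}) have the form $\Tr f(E^TE)$ with $f(s)=(s+\mu^2)^{r/2}$. In the first term $E=Z$ and $r=p$. In the others $E$ is the $m\times1$ matrix $(XZ-X)_i$ and $r=q$. One lemma will therefore serve for the low rank term and the sparse terms.

\section{IRLS Algorithm}
The weights at a point $Z$ are the positive definite matrices
\begin{equation}\label{eq:weights}
\begin{split}
M&=(Z^TZ+\mu^2I)^{\frac p2-1},\\
N&=\mathrm{Diag}\left((\|(XZ-X)_i\|_2^2+\mu^2)^{\frac q2-1}\right)_{i=1}^n.
\end{split}
\end{equation}
Algorithm \ref{alg} is the method of \cite{LLY}, run without a stopping test. Its first iterate is $Z_1$.

\begin{algorithm}[t]
\caption{IRLS for Smoothed LRR \cite{LLY}}\label{alg}
Set $M_0=N_0=I$. For $t=0,1,2,\ldots$:
\begin{enumerate}
\item Let $Z_{t+1}$ be the solution $Z$ of
\begin{equation}\label{eq:update}
pZM_t+\lambda qX^T(XZ-X)N_t=0.
\end{equation}
\item Let $M_{t+1},N_{t+1}$ be the weights (\ref{eq:weights}) at $Z_{t+1}$.
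\end{enumerate}
\end{algorithm}

At each point $Z$, define a matrix $G$ and a linear operator $H$ by
\begin{equation*}
\begin{split}
G&=pZM+\lambda qX^T(XZ-X)N,\\
H(D)&=pDM+\lambda qX^TXDN.
\end{split}
\end{equation*}
We do not assume that $G$ is a gradient. The operator $H$ is self-adjoint, and
\begin{equation}\label{eq:Hlow}
\ip{H(D)}{D}\geq p\ip{DM}{D}>0\quad\text{for }D\neq0.
\end{equation}
This holds for any positive definite $M$ and $N$, so (\ref{eq:update}) has exactly one solution. Since $\|M\|_2\leq\mu^{p-2}$ and $\|N\|_2\leq\mu^{q-2}$, the operator norm of $H$ is at most
\begin{equation*}
L=p\mu^{p-2}+\lambda q\mu^{q-2}\|X\|_2^2.
\end{equation*}
For $t\geq1$, let $G_t$ and $H_t$ be taken at $Z_t$, and put $D_t=Z_{t+1}-Z_t$ and $J_t=\J(Z_t,\mu)$. Then (\ref{eq:update}) reads
\begin{equation}\label{eq:step}
H_t(D_t)=-G_t.
\end{equation}

\section{Algorithmic Analysis}
This section states two lemmas, combines them into one estimate, and gives the convergence results. The proofs are in the Appendix. The starting point is that a convex function lies above its tangents, and that this survives taking traces.

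\begin{lem}[Klein]\label{lem:klein}
Let $A,B$ be symmetric matrices of the same size. If $g$ is convex and differentiable on an interval containing their eigenvalues, then
\begin{equation*}
\Tr g(B)-\Tr g(A)\geq\ip{g'(A)}{B-A}.
\end{equation*}
\end{lem}

The penalty $(x^2+\mu^2)^{r/2}$ is concave as a function of $x^2$. As a function of $x$ it is convex, after adding a quadratic if $r<1$. So Lemma \ref{lem:klein} applies to it twice, in opposite directions.

\begin{lem}\label{lem:two}
Let $f$ be concave and $C^2$ on $[0,\infty)$. Put $\phi(x)=f(x^2)$ and $F(Z)=\Tr f(Z^TZ)$. Suppose that $\phi''\geq c$ on $[-R,R]$, where $c\in\mathbb{R}$. Let $Y,Z\in\mathbb{R}^{k\times l}$ have spectral norm at most $R$, and put $D=Y-Z$ and $W=2f'(Z^TZ)$. Then
\begin{equation}\label{eq:two}
\tfrac c2\|D\|_F^2\leq F(Y)-F(Z)-\ip{ZW}{D}\leq\tfrac12\ip{DW}{D}.
\end{equation}
\end{lem}

For $f(s)=(s+\mu^2)^{r/2}$ with $0<r<2$, we have
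\begin{equation}\label{eq:phi}
\phi''(x)=r(x^2+\mu^2)^{\frac r2-1}\,\frac{\mu^2+(r-1)x^2}{\mu^2+x^2}.
\end{equation}
The fraction lies in $[r-1,1]$. So for every $R$ we may take $c=-r\mu^{r-2}$, and we may take $c=0$ if $r\geq1$.

Now add (\ref{eq:two}) over the terms of (\ref{eq:J}). The first term has weight $W=pM$ and increment $D$. The $i$-th column has weight $W=qN_{ii}$ and increment $(XD)_i$, and $\|XD\|_F\leq\|X\|_2\|D\|_F$. For all $Y,Z\in\mathbb{R}^{n\times n}$ and $D=Y-Z$, this gives
\begin{equation}\label{eq:key}
\boxed{\begin{aligned}
-\tfrac\kappa2\|D\|_F^2&\leq\J(Y,\mu)-\J(Z,\mu)-\ip{G}{D}\\
&\leq\tfrac12\ip{H(D)}{D},
\end{aligned}}
\end{equation}
where $G$ and $H$ are taken at $Z$, and
\begin{equation*}
\kappa=0\ \text{ if }p,q\geq1,\qquad\kappa=L\ \text{ otherwise}.
\end{equation*}
Both bounds are $O(\|D\|_F^2)$. Hence $\J(\cdot,\mu)$ is differentiable with gradient $G$, and in particular it is continuous.

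The next two theorems are Theorems 2 and 3 of \cite{LLY}. The upper bound in (\ref{eq:key}) gives the first, and the lower bound then gives the second.

\begin{theo}\label{th:desc}
Let $0<p,q<2$ and $\lambda,\mu>0$. The iterates $\{Z_t\}_{t\geq1}$ of Algorithm \ref{alg} satisfy:
\begin{enumerate}
\item[(1)] $\J(Z_{t+1},\mu)\leq\J(Z_t,\mu)$;
\item[(2)] $\sup_t\|Z_t\|_2<\infty$;
\item[(3)] $\|Z_{t+1}-Z_t\|_F\to0$.
\end{enumerate}
\end{theo}

\begin{theo}\label{th:main}
Under the same hypotheses, every limit point of $\{Z_t\}$ is a stationary point of $\J(\cdot,\mu)$. When $p,q\geq1$, it is a global minimizer.
\end{theo}

Table \ref{tab} compares the ingredients of the proofs. Our descent step is the usual one for MM methods. The saving is in the last three rows, where three separate results give way to a second use of Lemma \ref{lem:klein}. The earlier proofs take a limit in the update equation or in the majorant, and both contain the weights. We take it in the lower bound of (\ref{eq:key}), where the weights enter only through $G_t$, which tends to zero.

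\begin{table*}[t]
\caption{What each proof uses. Lemma \ref{lem:klein} is proved in the Appendix.}\label{tab}
\centering\footnotesize
\begin{tabular}{|l|l|l|l|}\hline
Step & Lu, Lin and Yan \cite{LLY} & MM route through \cite{RHL} & This work\\\hline
Majorization & trace rearrangement inequality & a trace inequality, e.g., Klein's & Lemma \ref{lem:klein} for Gram matrices\\\hline
Differentiability & derivative of trace functions & derivative of trace functions & Lemma \ref{lem:klein} for dilations\\\hline
Passage to the limit & continuity of matrix powers & continuity of matrix powers & nothing further\\\hline
Global optimality & Schatten triangle inequality & Schatten triangle inequality & nothing further\\\hline
\end{tabular}
\end{table*}

The corollaries below are not needed for the theorems. Corollary \ref{cor:mu}(a) and Corollary \ref{cor:gen} make precise the extensions indicated in \cite{LLY}.

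\begin{cor}\label{cor:mu}
Let $\mu_1\geq\mu_2\geq\cdots>0$ have limit $\mu_*$, and compute $M_t,N_t$ with $\mu_t$. Then Theorem \ref{th:desc} holds for the values $J_t=\J(Z_t,\mu_t)$. Moreover:
\begin{enumerate}
\item[(a)] If $\mu_*>0$, Theorem \ref{th:main} holds for $\J(\cdot,\mu_*)$.
\item[(b)] If $\mu_*=0$, $p,q\geq1$ and $\sum_t\mu_t^{2-\min(p,q)}=\infty$, then $\J(Z_t,0)$ tends to the optimal value of (\ref{eq:lrr}).
\end{enumerate}
\end{cor}

\begin{cor}\label{cor:gen}
On a Euclidean space, consider the objective $\sum_{i=1}^K\Tr f_i(E_i^TE_i)$ with $E_i=\mathcal{A}_i(x)+b_i$. Assume that the matrix-valued linear maps $\mathcal{A}_i$ have no common nonzero null vector, and that each $f_i$ is concave and $C^2$ on $[0,\infty)$ and tends to $+\infty$. Let $x_1$ be arbitrary and let $x_{t+1}$ minimize $\sum_i\ip{E_iW_{i,t}}{E_i}$, where $W_{i,t}$ is $W_i=2f_i'(E_i^TE_i)$ evaluated at $x_t$. Then the conclusions of Theorem \ref{th:desc} hold, and every limit point is stationary. If each function $s\mapsto f_i(s^2)$ is convex, every limit point is a global minimizer.
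\end{cor}

This includes smoothed robust principal component analysis and the penalty $f_i(s)=\log(s+\mu^2)$. Finally, no rate is proved in \cite{LLY}. For fixed $\mu$, one follows by taking $c>0$ in Lemma \ref{lem:two} and using Polyak's argument \cite{Polyak}. Linear rates for related vector methods are in \cite{VE,CM}.

\begin{cor}\label{cor:rate}
Let $p,q\geq1$, fix $\mu>0$, and put $\gamma=p\mu^2J_1^{1-4/p}$. Then $Z_t$ converges to a minimizer $Z^*$. With $J^*=\J(Z^*,\mu)$,
\begin{equation*}
\tfrac\gamma2\|Z_t-Z^*\|_F^2\leq J_t-J^*\leq(1-\gamma/L)^{t-1}(J_1-J^*).
\end{equation*}
\end{cor}

\section{Conclusions and Future Work}
The convergence theorem of \cite{LLY} follows from two applications of one tangent inequality. The first shows that IRLS descends, and the second identifies its limit points. Corollary \ref{cor:mu}(b) allows the schedule $\mu_t=1/t$, but not the geometric decrease to zero used in the experiments of \cite{LLY}. It would be useful to know for which data that faster schedule reaches the optimum of (\ref{eq:lrr}).

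\section*{Appendix}

\subsection{Proof of Lemma \ref{lem:klein}}
\textbf{Proof.} Take orthonormal eigenbases with $Au_i=a_iu_i$ and $Bv_j=b_jv_j$. For any functions $h_1,h_2$ we have $\Tr(h_1(A)h_2(B))=\sum_{i,j}(u_i^Tv_j)^2h_1(a_i)h_2(b_j)$. So the left side minus the right side equals
\begin{equation*}
\sum_{i,j}(u_i^Tv_j)^2\left[g(b_j)-g(a_i)-g'(a_i)(b_j-a_i)\right].
\end{equation*}
Every bracket is nonnegative by convexity. \hfill$\blacksquare$

\subsection{Proof of Lemma \ref{lem:two}}
\textbf{Proof.} Lemma \ref{lem:klein} with $g=-f$, $A=Z^TZ$ and $B=Y^TY$ gives the upper bound:
\begin{equation*}
\begin{split}
F(Y)-F(Z)&\leq\tfrac12\ip{W}{Z^TD+D^TZ+D^TD}\\
&=\ip{ZW}{D}+\tfrac12\ip{DW}{D}.
\end{split}
\end{equation*}
Replacing $f(s)$ by $f(s)-cs/2$ subtracts $\frac c2\|D\|_F^2$ from all three members of (\ref{eq:two}). So for the lower bound we may assume $c=0$, that is, $\phi$ is convex on $[-R,R]$. Consider the dilation
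\begin{equation*}
\widehat Z=\begin{bmatrix}0&Z\\Z^T&0\end{bmatrix},\qquad
\widehat Z^2=\begin{bmatrix}ZZ^T&0\\0&Z^TZ\end{bmatrix}.
\end{equation*}
The eigenvalues of $\widehat Z$ lie in $[-R,R]$. Since $ZZ^T$ and $Z^TZ$ have the same nonzero eigenvalues, $\Tr\phi(\widehat Z)=2F(Z)+(k-l)f(0)$. The same holds for $Y$. The symmetric matrix $\phi'(\widehat Z)=2\widehat Zf'(\widehat Z^2)$ has zero diagonal blocks and upper right block $ZW$, so it equals $\widehat{ZW}$. Lemma \ref{lem:klein} with $g=\phi$, $A=\widehat Z$ and $B=\widehat Y$ now gives
\begin{equation*}
2F(Y)-2F(Z)\geq\ip{\widehat{ZW}}{\widehat D}=2\ip{ZW}{D}.
\end{equation*}
This is the lower bound. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{th:desc}}
\textbf{Proof.} Take $Z=Z_t$ and $Y=Z_{t+1}$ in the upper bound of (\ref{eq:key}). By (\ref{eq:step}) and (\ref{eq:Hlow}),
\begin{equation}\label{eq:descent}
J_t-J_{t+1}\geq\tfrac12\ip{H_t(D_t)}{D_t}\geq\tfrac p2\ip{D_tM_t}{D_t}\geq0.
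\end{equation}
This is part (1). It follows that
\begin{equation}\label{eq:bound}
(\|Z_t\|_2^2+\mu^2)^{p/2}\leq J_t\leq J_1,
\end{equation}
which gives part (2) and also $M_t\succeq J_1^{1-2/p}I$. The positive, nonincreasing sequence $J_t$ converges, so
\begin{equation*}
\tfrac p2J_1^{1-2/p}\|D_t\|_F^2\leq J_t-J_{t+1}\to0.
\end{equation*}
This is part (3). \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{th:main}}
\textbf{Proof.} By (\ref{eq:step}), $\|G_t\|_F\leq L\|D_t\|_F\to0$. Fix $Y$, take $Z=Z_t$ in the lower bound of (\ref{eq:key}), and let $Z_t$ tend to the limit point $Z^*$ along a subsequence. We get
\begin{equation*}
\J(Y,\mu)+\tfrac\kappa2\|Y-Z^*\|_F^2\geq\J(Z^*,\mu)\quad\text{for all }Y.
\end{equation*}
The left side is thus minimized at $Y=Z^*$. Its gradient there is $\nabla_Z\J(Z^*,\mu)$, which must vanish. If $p,q\geq1$, then $\kappa=0$ and the same inequality says that $Z^*$ is a global minimizer. \hfill$\blacksquare$

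\subsection{Proof of Corollary \ref{cor:mu}}
\textbf{Proof.} Compute $G_t$, $H_t$ and $L_t$ with $\mu_t$. Since $J_{t+1}\leq\J(Z_{t+1},\mu_t)$, (\ref{eq:descent}) still holds, and so does (\ref{eq:bound}) with $\mu_t$ for $\mu$. Theorem \ref{th:desc} follows as before.

(a) Compute $L$ and $\kappa$ with $\mu_*$. These constants are valid for every $\mu_t$. Hence $G_t\to0$, and
\begin{equation*}
\J(Y,\mu_t)+\tfrac\kappa2\|Y-Z_t\|_F^2\geq\J(Z_t,\mu_*)+\ip{G_t}{Y-Z_t}.
\end{equation*}
Since $\J(Y,\mu_t)\to\J(Y,\mu_*)$, we conclude as in Theorem \ref{th:main}.

(b) The eigenvalues of $H_t$ lie in $(0,L_t]$, so (\ref{eq:step}) and (\ref{eq:descent}) give
\begin{equation}\label{eq:grad}
\|G_t\|_F^2\leq L_t\ip{H_t(D_t)}{D_t}\leq2L_t(J_t-J_{t+1}).
\end{equation}
Thus $\sum_t\|G_t\|_F^2/L_t<\infty$. By hypothesis $\sum_t1/L_t=\infty$, so $G_t\to0$ along a subsequence. The iterates are bounded, and $\J(Y,\mu_t)\geq J_t+\ip{G_t}{Y-Z_t}$ by (\ref{eq:key}). Therefore $\J(Y,0)\geq\lim_tJ_t$ for every $Y$. Since $\J(Z_t,0)\leq J_t$, the claim follows. \hfill$\blacksquare$

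\subsection{Proof of Corollary \ref{cor:gen}}
\textbf{Proof.} Summing Lemma \ref{lem:two} gives (\ref{eq:key}) with
\begin{equation*}
G=\sum_i\mathcal{A}_i^*(E_iW_i),\qquad H(d)=\sum_i\mathcal{A}_i^*(\mathcal{A}_i(d)W_i).
\end{equation*}
The upper bound holds everywhere. The lower bound holds on each ball, with $\kappa$ depending on the ball, and with $\kappa=0$ in the convex case. A concave function that tends to $+\infty$ has positive derivative, so $H$ is positive definite. The update is again (\ref{eq:step}), and the first inequality of (\ref{eq:descent}) follows.

Since $f_i\geq f_i(0)$ and $f_i\to+\infty$, the objective is bounded below and each $E_i$ stays bounded along the iterates. By the assumption on null vectors, $\{x_t\}$ is bounded. The eigenvalues of the $W_{i,t}$, and hence those of $H_t$, then stay in a compact subset of $(0,\infty)$. So $x_{t+1}-x_t\to0$ and $G_t\to0$. The proof of Theorem \ref{th:main} now applies on any open ball containing the closure of $\{x_t\}$. \hfill$\blacksquare$

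\subsection{Proof of Corollary \ref{cor:rate}}
\textbf{Proof.} Let $Z^*$ be a limit point, which is a minimizer by Theorem \ref{th:main}. Define $R>0$ by $R^2+\mu^2=J_1^{2/p}$. By (\ref{eq:bound}), $Z^*$ and all $Z_t$ have spectral norm at most $R$. By (\ref{eq:phi}) with $r=p$, we have $\phi''\geq\gamma$ on $[-R,R]$; in particular $\gamma\leq\phi''(0)\leq L$. Use $c=\gamma$ for the first term of (\ref{eq:J}) and $c=0$ for the others. Then (\ref{eq:key}) holds for these points with $\gamma$ in place of $-\kappa$.

Taking $Z=Z^*$, where $G=0$, and $Y=Z_t$ gives the first inequality. Taking $Z=Z_t$ and $Y=Z^*$ gives
\begin{equation*}
\begin{split}
J_t-J^*&\leq\ip{G_t}{Z_t-Z^*}-\tfrac\gamma2\|Z_t-Z^*\|_F^2\\
&\leq\frac{\|G_t\|_F^2}{2\gamma}\leq\frac L\gamma(J_t-J_{t+1}),
\end{split}
\end{equation*}
where the last step is (\ref{eq:grad}) with $L_t=L$. Hence $J_{t+1}-J^*\leq(1-\gamma/L)(J_t-J^*)$. \hfill$\blacksquare$

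\end{document}
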